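\documentclass[preprint,11pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\begin{frontmatter}
\title{Nearly Tight Bounds for Maintaining Balanced Flows in Forests\\ under Multiplicative Price Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One parametric flow computation suffices to find a balanced flow in an equality network [Darwish and Mehlhorn 2016]. Market equilibrium algorithms need a new balanced flow after every multiplicative price update. We determine, up to a factor of $O(\log^2 n)$, the cost of maintaining exact surpluses online in forests with $n$ buyers and $n$ goods, for two kinds of updates. If an update raises the prices of the goods adjacent to the buyers of largest surplus, then reporting that surplus takes $\Omega(n/\log n)$ amortized time, so recomputation is nearly optimal. If an update inserts or deletes an edge, changes one capacity, or scales all capacities in one tree, then balanced flows need $\Omega(\sqrt n)$ amortized time per operation and $O(\sqrt n\log^2 n)$ suffices, whereas a maximum flow can be maintained in $O(\log n)$ time. The lower bounds assume no conjecture. They hold for deterministic and Las Vegas algorithms on the real RAM, and in the cell-probe model with polynomial space and long words (of length polynomial in $n$ and the number of operations).
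\end{abstract}
\end{frontmatter}

\section{Introduction}
Several combinatorial algorithms for linear Fisher markets~\cite{DPSV} and linear Arrow-Debreu markets~\cite{DM,DGM} are built around balanced flows. In both models, buyers spend their money on the goods that offer the most utility per unit of money, and one looks for prices at which demand equals supply. Budgets are fixed in the Fisher model. In the Arrow-Debreu model, a buyer's budget is the value of the goods she owns. The algorithms repeatedly select buyers with much money left, multiply the prices of the goods that these buyers want by a common factor, and compute a balanced flow for the new prices.

The flow lives in an \emph{equality network}. This is a bipartite graph on at most $n$ buyers and at most $n$ goods, together with a source and a sink. The capacities are as follows:
\begin{enumerate}
\item Buyer $b$ can receive at most her budget $e(b)\ge 0$ from the source.
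\item Good $c$ can send at most its price $p(c)>0$ to the sink.
\item The edges of the bipartite graph lead from buyers to goods and are uncapacitated.
\end{enumerate}
We call $e(b)$ and $p(c)$ the capacities of the vertices $b$ and $c$, and we call the network a forest if the bipartite graph is one. Isolated vertices are allowed. The \emph{surplus} $r(b)$ is the part of $e(b)$ that a flow leaves unspent. A maximum flow is \emph{balanced} if it minimizes $\|r\|_2$. We use the characterization of~\cite{DPSV} in the following form. A maximum flow is balanced if and only if
\begin{quote}
$(*)$\quad every good is paid for only by those of its neighbours whose surplus is largest.
\end{quote}
Indeed, if $(*)$ fails, shifting a small payment reduces the norm. If it holds, let $\pi(c)$ be the largest surplus of a neighbour of $c$, or zero if $c$ is isolated. Goods with $\pi(c)>0$ are sold out, so the surplus vector $r'$ of any flow satisfies
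\[
\sum_b r(b)\bigl(e(b)-r'(b)\bigr)\le\sum_c\pi(c)p(c)=\sum_b r(b)\bigl(e(b)-r(b)\bigr).
\]
Thus $r\cdot r'\ge r\cdot r$, and $\|r'\|_2>\|r\|_2$ unless $r'=r$. In particular, all balanced flows have the same surpluses. The buyers of largest surplus form the \emph{top block}.

Devanur et al.~\cite{DPSV} find a balanced flow with $O(n)$ maxflow computations. Darwish and Mehlhorn~\cite{DarwishMehlhorn} replace these by one run of the parametric flow algorithm of~\cite{GGT}, and so balance a flow at almost the cost of maximizing it. For polynomially bounded integer data, maximum flows and highly accurate convex-cost flows can now be computed in almost linear time~\cite{Chen}. The natural remaining improvement is to carry information from one price update to the next instead of starting afresh. Forests are the main case for this question, because nondegenerate utilities give a forest at all prices and degeneracy can be removed by perturbation~\cite{DGM}.

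We study two online problems. The first has a single operation:
\begin{itemize}
\item $\op{raise}(x)$ multiplies the prices of all goods adjacent to the top block by $x>1$, and returns the largest surplus in the new balanced flow.
\end{itemize}
We show that it takes $\Omega(n/\log n)$ amortized time, even on a fixed tree. Recomputation takes $O(n\log n)$ time on any forest, so little can be saved.

The second problem, the \emph{dynamic forest problem}, has the following operations:
\begin{itemize}
\item $\op{link}(b,c)$ and $\op{cut}(b,c)$ insert and delete an edge; the network must remain a forest.
\item $\op{set}(v,a)$ sets the capacity of the buyer or good $v$ to $a$.
\item $\op{scale}(v,x)$ multiplies all capacities in the tree containing $v$ by $x>0$. This is the Arrow-Debreu price update for a tree whose buyers own exactly its goods.
\item $\op{surplus}(b)$ returns the surplus of $b$.
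\end{itemize}
If the answers may refer to any maximum flow, fixed between updates, then $O(\log n)$ time per operation suffices. If the flow must be balanced, then $\Omega(\sqrt n)$ amortized time is necessary and $O(\sqrt n\log^2n)$ worst-case time suffices. So the near-equivalence of balanced and maximum flows in~\cite{DarwishMehlhorn} does not survive these updates. The lower bound also holds for the Fisher update, in which $\op{scale}$ changes only prices. We do not claim the upper bounds for that variant.

The lower bounds concern exact answers and factors chosen by an adversary. They limit every subroutine that offers these operations, but they do not bound the total time of a particular equilibrium algorithm. They hold on the real RAM and, for polynomial space and sufficiently long words, in the cell-probe model. Long numbers are normal in this setting: with integer utilities up to $U$, equilibrium prices can differ by a factor of $U^{\Omega(n)}$~\cite{CM}. We prove no lower bound for words of $O(\log n)$ bits, or for the dynamic forest problem without $\op{scale}$.

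We know of no earlier separation between maintaining balanced flows and maintaining maximum flows. Dahlgaard~\cite{Dahlgaard} and Saranurak and Wang~\cite{SW} prove polynomial lower bounds for dynamic maximum flow itself, in general graphs and under complexity hypotheses. Our method comes from algebraic complexity. It uses the transcendence degree argument of Motzkin and Belaga (see~\cite[Chapter~5]{BCS}) and its counterparts for data structures that evaluate polynomials or matrix-vector products over large fields~\cite{Miltersen,FHM,CGL}. What we add are two trees on which a few operations force such an evaluation with $\Omega(n)$ independent coefficients. The upper bounds combine top trees~\cite{TopTrees} with parametric search~\cite{Megiddo}. Related static algorithms that propagate piecewise linear functions through a tree appear in~\cite{Eppstein,KPR}.

Section~\ref{sec:eval} describes the models and the bound for polynomial evaluation. Sections~\ref{sec:raise} and~\ref{sec:forest} contain the two lower bounds, and Section~\ref{sec:upper} contains the algorithms.

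\section{Online Polynomial Evaluation}\label{sec:eval}
A data structure preprocesses the initial network at no cost, and then serves each operation before it sees the next. It may toss coins but must always answer correctly. Everything it retains between operations is kept in memory cells. For the lower bounds, its \emph{cost} is only the number of times it reads a cell. We consider two models:
\begin{enumerate}
\item In the \emph{arithmetic model}, cells hold real numbers. Every number written or returned is obtained by $+,-,\times,/$ from rational constants, numbers read, and the arguments of the current operation (during preprocessing, the initial capacities). The choice of the next step is unrestricted. This covers the real RAM with the four operations, comparisons and rounding.
\item In the \emph{cell-probe model}, there are $S=n^{O(1)}$ cells of $w$ bits, where $2\le S\le 2^w$ and $w\ge2$. Computation is unrestricted. All capacities, arguments and answers are fractions of $O(w)$ bits.
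\end{enumerate}

An \emph{evaluation scheme} is a family of inputs whose operations are grouped into rounds. It has $N$ \emph{parameters} $z_1,\dots,z_N$, and each round has $D$ new \emph{variables}. Every parameter and variable ranges over its own interval of positive length with rational endpoints. We require the following, where a \emph{formula} is a fixed rational function with rational coefficients:
\begin{enumerate}
\item The initial graph is fixed, and its capacities are formulas in $z$. The operations of each round are fixed, and their numerical arguments are formulas in the variables of this and earlier rounds.
\item For each round there are polynomials $P_1,P_2,\dots$ of degree at most $D$ in its variables $x$. Their coefficients are formulas in $z$ and the earlier variables. Their values $P_j(x)$ are formulas in the correct answers of the round.
\item For each round, every $z_i$ is a formula in these coefficients and the earlier variables.
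\end{enumerate}
The \emph{random input} of a scheme chooses every parameter among $2^w$ equally spaced points of its interval, and every variable among $Q=2DS^N$ equally spaced points of its interval, endpoints included. All choices are uniform and independent.

The next lemma adapts the arguments of~\cite{BCS,Miltersen,FHM,CGL}. We give the proof because we need a bound for every round, whatever the data structure has learned before.

\begin{lemma}\label{lem:eval}
In the arithmetic model, an evaluation scheme contains an input on which every round costs at least $N$. In the cell-probe model, every round of the random input has expected cost at least $N/16$.
\end{lemma}
\begin{proof}
For the arithmetic model, choose all parameters and variables algebraically independent over $\mathbb Q$. Fix a round with variables $x$. Let $F_0$ be the field generated by the earlier variables, and let $F_1=F_0(z)$. When the round starts, all numbers in memory lie in $F_1$. Let $y_1,\dots,y_\ell$ be the contents at that moment of the cells that the round reads, and put $F=F_0(y_1,\dots,y_\ell)\subseteq F_1$.

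Every number produced in the round lies in $F(x)$, and hence so does $P_j(x)$. Thus $P_jB=A$ for polynomials $A$ and $B\neq0$ over $F$. This is an identity of polynomials over $F_1$, because $x$ is algebraically independent over $F_1$. Apply an $F$-linear projection $\phi$ of $F_1$ onto $F$ to all coefficients. We get $\phi(P_j)B=A$, and therefore $\phi(P_j)=P_j$. So the coefficients of every $P_j$ lie in $F$, and property~3 gives $F=F_1$. Since $F_1$ has transcendence degree $N$ over $F_0$, we have $\ell\ge N$.

For the cell-probe model, fix the earlier variables and the coins of the preprocessing and of every operation. The memory at the start of the round is then a function of $z$. Let $\ell=\lfloor N/4\rfloor$. Call $z$ \emph{cheap} if the round costs at most $\ell$ for at least half of the choices of $x$. There are $S^\ell$ lists of $\ell$ addresses. So for every cheap $z$ we can pick a list that contains all cells read, for at least a fraction $1/(2S^\ell)>D/Q$ of the choices of $x$.

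Suppose that two cheap vectors $z$ and $z'$ have the same list and the same contents in the listed cells. For the choices of $x$ just described, the round runs identically on $z$ and $z'$. Their polynomials therefore agree on more than a fraction $D/Q$ of the grid, and are equal by the Schwartz--Zippel lemma. Property~3 gives $z=z'$. Hence at most $(S2^w)^\ell\le2^{wN/2}$ of the $2^{wN}$ vectors $z$ are cheap, which is at most half of them. With probability at least $1/4$, the round costs at least $\ell+1>N/4$.
\end{proof}

\section{Lower Bound for Raising the Top Block}\label{sec:raise}
We give each buyer a private good, and write a schedule into the digits of the difference between her budget and its price. The buyers whose current digit is one form the top block. A raise removes that digit and uncovers the next. During $d$ raises, $2^d$ buyers can follow all $2^d$ schedules. The sum of the prices is then an arbitrary multilinear polynomial in the $d$ factors, within a small box of coefficients, and the largest surplus reveals its value.

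\subsection{The Construction}
Let $d=\lfloor\log_2(n-1)\rfloor$ and $M=2^d\ge n/2$. Let the number $T$ of raises be a multiple of $d+1$. Time $t$ is the moment just before the $t$-th raise. Put
\[
\gamma=\frac1{14(M+1)},\qquad y_t=1+\gamma^t,\qquad \delta=\frac{\gamma^{T+1}}{2T}.
\]
\begin{enumerate}
\item For each $v\in\{0,1\}^d$ there is a buyer $b_v$ adjacent to a good $c_v$. There is one more buyer $b_*$, and one more good $c_*$ that is adjacent to all $M+1$ buyers. This graph is a tree.
\item A round consists of $d+1$ consecutive raises. At the $i$-th time of a round, for $i\le d$, we call $v$ and $b_v$ \emph{active} if $v_i=1$. At the last time of a round, every $v$ is active.
\item The budget of $b_v$ is the product of the $y_t$ over the times $t\le T$ at which $v$ is active. The budget of $b_*$ is $\frac12\prod_{t\le T}y_t$.
\item The initial price of $c_v$ is a parameter $z_v\in[1-\delta,1]$. The initial price of $c_*$ is $1/2$.
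\item The $t$-th operation is $\op{raise}(x_t)$, with a variable $x_t\in[(1-\delta)y_t,\,y_t]$. Note that $x_t>1$.
\end{enumerate}

\subsection{Analysis}
Write $a_v=e(b_v)-p(c_v)$ and $a_*=e(b_*)-p(c_*)$, using the current prices.

\begin{lemma}\label{lem:schedule}
At every time $t\le T$, the top block consists of $b_*$ and the active buyers. Their surplus is the mean $\lambda$ of $a_*$ and the $a_v$ with $v$ active.
\end{lemma}
\begin{proof}
We use induction on $t$. By the claim for earlier times, $c_*$ has taken part in every raise, and $c_v$ has taken part exactly when $v$ was active. Split the budget of $b_v$ as $e(b_v)=Y_vY'_v$, where $Y_v$ collects the factors $y_s$ with $s<t$ and $Y'_v$ collects the others. For every $s_0\ge1$,
\[
\prod_{s\ge s_0}y_s\le\exp\bigl(\gamma^{s_0}/(1-\gamma)\bigr)\le1+2\gamma^{s_0}.
\]
In particular, $1\le Y_v\le1+2\gamma$. Since $(1-\delta)^TY_v\le p(c_v)\le Y_v$, we have
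\[
a_v=Y_v(Y'_v-1)+\varepsilon_v\qquad\text{with}\qquad 0\le\varepsilon_v\le2T\delta\le\gamma^{t+1}.
\]
If $v$ is active, then $\gamma^t\le Y'_v-1\le(1+\gamma^t)(1+2\gamma^{t+1})-1\le(1+3\gamma)\gamma^t$. Otherwise $0\le Y'_v-1\le2\gamma^{t+1}$. Hence
\begin{equation}\label{eq:digits}
\gamma^t\le a_v\le(1+7\gamma)\gamma^t\quad\text{if $v$ is active},\qquad
0\le a_v\le4\gamma^{t+1}\quad\text{otherwise}.
\end{equation}
The calculation for active buyers also gives $\gamma^t\le2a_*\le(1+7\gamma)\gamma^t$. At most $M$ buyers are active, so
\[
4\gamma^{t+1}<\frac{\gamma^t}2\le\lambda\le\Bigl(1-\frac1{2(M+1)}\Bigr)(1+7\gamma)\gamma^t=(1-49\gamma^2)\gamma^t<\gamma^t.
\]
Thus $a_v>\lambda$ for active $v$, and $a_v<\lambda$ for the others.

Let every $b_v$ pay for all of $c_v$, and let every active $b_v$ also pay $a_v-\lambda$ for $c_*$. The latter payments sum to $\lambda-a_*<1/2\le p(c_*)$. Let $b_*$ pay for the rest of $c_*$, which leaves her the surplus $a_*+(\lambda-a_*)=\lambda$. All goods are sold out, so this flow is maximum. The buyers who pay for $c_*$ have surplus $\lambda$, and all others have less. Therefore $(*)$ holds and the flow is balanced.
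\end{proof}

\begin{theorem}\label{thm:raise}
Let $n\ge3$ and $T\ge1+\log_2n$. In the arithmetic model, every data structure for $\op{raise}$ has cost $\Omega(Tn/\log n)$ on some sequence of at most $T$ operations on a fixed tree. The same holds for the expected cost in the cell-probe model if $w\ge T(n+T)\log_2 n$.
\end{theorem}
\begin{proof}
Round $T$ down to a multiple of $d+1$, which loses at most a factor of two. Consider a round. Call its factors $x_1,\dots,x_{d+1}$, and call the prices at its start $p_v$ and $p_*$. After $d$ raises, the sum of all prices is
\[
P(x)=\sum_{v\in\{0,1\}^d}p_v\prod_{i=1}^dx_i^{v_i}+p_*\prod_{i=1}^dx_i .
\]
At that time every $v$ is active. By Lemma~\ref{lem:schedule}, the $d$-th raise returns $(E-P(x))/(M+1)$, where the rational constant $E$ is the sum of the budgets. Each $p_v$ is $z_v$ times a product of earlier factors, and $p_*$ depends on the earlier factors alone. So the coefficients of $P$ and the earlier factors give every $z_v$.

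We have an evaluation scheme with $N=M$ and $D=d+1$. By Lemma~\ref{lem:eval}, each of its $T/(d+1)$ rounds costs $\Omega(n)$. In the random input, $\log Q=O(n\log n)$ and each factor has $O((n+T)\log n)$ bits. All capacities and answers therefore have $O(w+T(n+T)\log n)=O(w)$ bits.
\end{proof}

The bound persists in two variants. First, a raise may also multiply the budgets of the owners, as in the Arrow-Debreu model. For each pair $(b,c)=(b_v,c_v)$ or $(b_*,c_*)$, add a separate edge $(b',c')$, where $b$ owns $c'$ and $b'$ owns $c$. Then $e(b')=p(c)\le e(b)=p(c')$ throughout. The new buyers have surplus zero and do not affect the proof.

Second, in a market the edges depend on the prices, whereas our tree is fixed. This is not the cause of the bound. Deleting $b_*$ and $c_*$ leaves a matching, which is the equality network at all prices of a Fisher market in which each buyer likes one good. There $r(b_v)=a_v$. The rule of~\cite{DM} selects buyers in order of decreasing surplus, up to the first drop by a factor of more than $1+1/M$. By~\eqref{eq:digits}, it selects exactly the active buyers. If a raise uses this rule and returns the total surplus, then it again reveals the sum of the prices, and the same proof applies.

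\section{Lower Bound for Dynamic Forests}\label{sec:forest}
We store the rows of a $k\times k$ matrix in $k$ trees and attach them to one extra buyer. Scaling a tree multiplies a row by a number. The budget of the extra buyer controls the surplus of the top block, and this one value selects the same column in all rows. So $O(k)$ operations compute a matrix-vector product.

\subsection{The Construction}
Let $k=\lfloor\sqrt{n-1}\rfloor$. For $1\le j\le k$ put
\[
\theta_j=\frac{j(j+1)}2,\qquad m_j=1+k(k-j),\qquad E_j=m_j\Bigl(j+\frac12\Bigr)+k\theta_j .
\]
Let $T$ bound the number of operations, and put $\eta=1/(16k^2)$ and $\delta=\eta/(6k^2T)$.
\begin{enumerate}
\item Row $i$, for $1\le i\le k$, has buyers $b_{i1},\dots,b_{ik}$ and goods $c_{i1},\dots,c_{ik}$. Buyer $b_{ij}$ is adjacent to $c_{ik}$ and, if $j\ge2$, to $c_{i,j-1}$. The extra buyer $b_0$ is adjacent to $c_{1k},\dots,c_{kk}$. This graph is a tree.
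\item Write $e_{ij}$ and $p_{ij}$ for the current capacities of $b_{ij}$ and $c_{ij}$. Initially $e(b_0)=1$ and $e_{ij}=p_{ij}=z_{ij}$, with a parameter $z_{ij}\in[\theta_j,(1+\delta)\theta_j]$. We may thus regard $b_{ij}$ as the owner of $c_{ij}$.
\item Round $\tau$ has variables $x_1,\dots,x_k\in[1+(2\tau-1)\delta,\,1+2\tau\delta]$. Let $x'_i$ be the variables of the previous round, with $x'_i=1$ if $\tau=1$. For each $i$, the round performs $\op{cut}(b_0,c_{ik})$, $\op{scale}(c_{ik},x_i/x'_i)$ and $\op{link}(b_0,c_{ik})$. All these factors exceed one.
\item Then, for each $j$, the round performs $\op{set}(b_0,E_j)$ and $\op{surplus}(b_0)$.
\end{enumerate}

\subsection{Analysis}
\begin{lemma}\label{lem:column}
Suppose that all rows are attached to $b_0$, that $e_{il}$ and $p_{il}$ are within $\eta$ of $\theta_l$ for all $i$ and $l$, and that $e(b_0)=E_j$. Then the surplus of $b_0$ in a balanced flow is
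\[
\lambda=\frac1{m_j}\Bigl(E_j-\sum_{i=1}^ks_{ij}\Bigr),\qquad\text{where}\quad s_{ij}=p_{ij}+\sum_{l>j}(p_{il}-e_{il}),
\]
and no buyer has a larger surplus.
\end{lemma}
\begin{proof}
We have $|s_{ij}-\theta_j|\le2k\eta$, and hence $|\lambda-(j+\frac12)|\le2k^2\eta=1/8$. Let $a_{il}=e_{il}-p_{i,l-1}$, with $p_{i0}=0$. Then $|a_{il}-l|\le2\eta\le1/8$. So $0<a_{il}<\lambda$ for $l\le j$, and $a_{il}>\lambda$ for $l>j$.

For $l\ge2$, let $b_{il}$ pay for all of $c_{i,l-1}$. For $l>j$, let her also pay $a_{il}-\lambda$ for $c_{ik}$. The surplus of $b_{il}$ is then $\min(a_{il},\lambda)$ for every $l$. The unpaid part of $c_{ik}$ is
\[
p_{ik}-\sum_{l>j}(e_{il}-p_{i,l-1}-\lambda)=s_{ij}+(k-j)\lambda>0 .
\]
Let $b_0$ pay this amount in every row. Her surplus is $E_j-\sum_is_{ij}-(m_j-1)\lambda=\lambda$. All goods are sold out. Each $c_{ik}$ is paid for only by buyers of the largest surplus $\lambda$, and every other good has one neighbour. So the flow is maximum and satisfies $(*)$.
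\end{proof}

\begin{theorem}\label{thm:forest}
Let $n\ge5$ and $T\ge5\sqrt n$. In the arithmetic model, every data structure for the dynamic forest problem with balanced flows has cost $\Omega(T\sqrt n)$ on some sequence of at most $T$ operations. The same holds for the expected cost in the cell-probe model if $w\ge n\log_2(nT)$. Both bounds remain true if $\op{scale}$ multiplies only the prices.
\end{theorem}
\begin{proof}
Use $\lfloor T/(5k)\rfloor$ rounds of $5k$ operations. After step~3 of a round, $p_{ij}=x_iz_{ij}$. The budget $e_{ij}$ is $x_iz_{ij}$, or $z_{ij}$ if only prices are scaled. Since
\[
\theta_j\le z_{ij}\le x_iz_{ij}\le(1+2T\delta)^2\theta_j\le\theta_j+6T\delta k^2=\theta_j+\eta,
\]
Lemma~\ref{lem:column} applies to every query. The $j$-th answer $\lambda_j$ gives $P_j(x)=E_j-m_j\lambda_j=\sum_is_{ij}$. In the two variants this is
\[
P_j(x)=\sum_iz_{ij}x_i\qquad\text{and}\qquad P_j(x)=\sum_i\Bigl(x_i\sum_{l\ge j}z_{il}-\sum_{l>j}z_{il}\Bigr),
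\]
respectively. In either case, every $z_{ij}$ is a coefficient or a difference of two coefficients. We have an evaluation scheme with $N=k^2$ and $D=k$, and by Lemma~\ref{lem:eval} each round costs $\Omega(k^2)$. The numbers in the random input have $O(w+n\log n+\log T)=O(w)$ bits.
\end{proof}

\section{Nearly Matching Algorithms}\label{sec:upper}
As in~\cite{DarwishMehlhorn}, we read the surplus of a buyer from a parametric cut problem. On a subtree with at most two attachment points, that problem is described by at most four piecewise linear functions. We store these functions for small subtrees and search over the parameter in the rest of the tree. For a maximum flow, their values at zero are enough.

A set $X$ of buyers and goods is \emph{closed} if it contains all neighbours of its buyers. These sets correspond to the finite cuts. Give buyer $b$ the weight $e(b)-\lambda$ and good $c$ the weight $-p(c)$.

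\subsection{The Data Structure}
Attach a pendant edge to every buyer and good, and store the capacity of the vertex on it. Then $\op{set}$ reduces to cutting and relinking a pendant edge. We maintain a top tree for each tree of the enlarged forest.

A top tree is a binary tree of \emph{clusters}. A cluster is a subtree with at most two \emph{boundary vertices}; these are its vertices that meet an outside edge or have been declared exposed. The leaves are the single edges, and the root is the whole tree. Every nonleaf cluster is the union of its two children, which share one vertex. By~\cite[Theorem~1]{TopTrees}, top trees of height $O(\log n)$ can be maintained under linking, cutting and exposing a vertex. Each such change creates and destroys $O(1)$ leaves and performs $O(\log n)$ splits and joins of root clusters, which are found in $O(\log n)$ time.

Let $K$ be a cluster with $|K|$ edges and boundary $\partial K$, and let $\sigma\subseteq\partial K$. Consider the sets $X$ of buyers and goods of $K$ that are closed with respect to the edges of $K$ and satisfy $X\cap\partial K=\sigma$. Let $G_{K,\sigma}(\lambda)$ be the maximum weight of such a set, counting only vertices whose pendant edge is in $K$. If there is no such set, the value is $-\infty$. If $K$ has children $K_1$ and $K_2$ that share $v$, then
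\begin{equation}\label{eq:join}
G_{K,\sigma}=\max_{\rho}\bigl(G_{K_1,\rho\cap\partial K_1}+G_{K_2,\rho\cap\partial K_2}\bigr),
\end{equation}
where $\rho$ ranges over the at most two subsets of $\partial K\cup\{v\}$ with $\rho\cap\partial K=\sigma$.

Let $h=\lceil\sqrt n\log_2n\rceil$, and call $K$ \emph{small} if $|K|\le h$. A small cluster stores its functions as sorted arrays of linear pieces. Scaling by $x$ turns $G(\lambda)$ into $xG(\lambda/x)$. We apply it lazily. Every nonleaf cluster has a pending factor for its proper descendants. The operation $\op{scale}$ updates only the root, and a split passes the pending factor to the two children.

For $\op{surplus}(b)$, expose $b$, let $R$ be the root, and put $\Delta=G_{R,\{b\}}-G_{R,\emptyset}$. We keep an interval $J=[\alpha,\beta)$, initially $[0,\infty)$. To \emph{test} an interior point $\lambda$ of $J$, evaluate $\Delta(\lambda)$ by~\eqref{eq:join}, starting from the maximal small clusters. Then set $\alpha=\lambda$ if $\Delta(\lambda)\ge0$, and $\beta=\lambda$ otherwise. The query proceeds as follows:
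\begin{enumerate}
\item For each maximal small cluster, compute the product of the pending factors above it. Apply this product to an array entry whenever the entry is used, without rewriting the arrays.
\item For each function of these clusters, locate its breakpoints in the interior of $J$ and take their median, weighted by their number. Test the weighted median of these medians. Repeat until no such breakpoint remains.
\item Process the large clusters level by level, from the bottom. By~\eqref{eq:join}, each function of the current level has at most one breakpoint in the interior of $J$. Sort these points and remove them from the interior by a binary search with tests.
\item Now $\Delta$ is linear on $J$. Return the largest $\lambda\in(\alpha,\beta)$ with $\Delta(\lambda)\ge0$, or $\alpha$ if there is none.
\end{enumerate}

\subsection{Correctness and Running Time}
The following lemma is a version of~\cite[Lemma~3.1]{DarwishMehlhorn}. Here $r$ denotes the balanced surpluses.

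\begin{lemma}\label{lem:closed}
For $\lambda\ge0$, the maximum weight of a closed set is $\sum_b\max(0,r(b)-\lambda)$. For $\lambda>0$, buyer $b$ belongs to some closed set of maximum weight if and only if $r(b)\ge\lambda$.
\end{lemma}
\begin{proof}
The buyers of a closed set $X$ spend only on goods of $X$. Hence the weight of $X$ is at most $\sum_{b\in X}(r(b)-\lambda)$. Now take the buyers with $r(b)\ge\lambda$ and $r(b)>0$, together with their neighbours. These goods are sold out because the flow is maximum, and by $(*)$ they are paid for only by the chosen buyers. For this set the inequality is tight. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:upper}
On forests, there are deterministic algorithms with the following worst-case times per operation, where arithmetic operations and comparisons take unit time:
\begin{enumerate}
\item $O(\sqrt n\log^2n)$ for the dynamic forest problem with balanced flows;
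\item $O(\log n)$ for the dynamic forest problem with maximum flows;
\item $O(n\log n)$ for $\op{raise}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with balanced flows. A finite $G_{K,\sigma}$ is convex and piecewise linear, with integer slopes between $-|K|$ and $0$. It has at most $|K|+1$ pieces, and~\eqref{eq:join} computes it in $O(|K|)$ time by merging. So a join or split takes $O(h)$ time, and an update or exposure takes $O(h\log n)$ time.

Apply Lemma~\ref{lem:closed} to the tree containing $b$. For $\lambda>0$, we have $\Delta(\lambda)\ge0$ exactly when $\lambda\le r(b)$. Thus $J$ always contains $r(b)$, and step~4 returns it.

Clusters of equal depth are edge-disjoint. The number of large clusters and maximal small clusters is therefore $q=O((n/h)\log n)$, and step~1 takes $O(q)$ time. An iteration of step~2 takes $O(q\log n)$ time and removes at least a quarter of the remaining breakpoints, so there are $O(\log n)$ iterations. Afterwards the functions of the maximal small clusters are linear on $J$, and a test takes $O(q)$ time. Step~3 has $O(\log n)$ levels and spends $O(q\log n)$ time on each. The total is $O(h\log n+q\log^2n)=O(\sqrt n\log^2n)$.

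For maximum flows, every cluster stores only the numbers $G_{K,\sigma}(0)$, in two versions: with the true budgets, and with all budgets replaced by zero. Joins and splits take constant time, so updates take $O(\log n)$ time. Number the buyers of a tree by the left-to-right order of their pendant edges in its top tree. Let $H_i$ be the total surplus of a maximum flow when only the first $i$ buyers keep their budgets.

Imagine admitting the buyers in this order, each time augmenting along simple paths until the flow is maximum. Such paths never reduce a buyer's spending, and the earlier buyers cannot spend more in total than they already do. Their surpluses therefore stay unchanged. In the final maximum flow, the $i$-th buyer has surplus $H_i-H_{i-1}$.

By Lemma~\ref{lem:closed} with $\lambda=0$, we obtain $H_i$ by applying~\eqref{eq:join} along the path from the pendant edge of the $i$-th buyer to the root, and maximizing over $\sigma$ at the root. We use the true version for the leaf and for left siblings, and the zero version for right siblings, each multiplied by the pending factors above it. For $H_{i-1}$ we use the zero version of the leaf. This takes $O(\log n)$ time and does not restructure the top tree. All answers between two updates thus refer to the same flow.

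For $\op{raise}$, build the top trees afresh and compute the functions of all clusters. This takes $O(n)$ time per level and $O(n\log n)$ time in all. By Lemma~\ref{lem:closed}, the roots give the function $\sum_b\max(0,r(b)-\lambda)$ for $\lambda\ge0$. Its smallest zero is the largest surplus. If this is zero, all buyers are in the top block. Otherwise choose $\lambda>0$ inside the last piece of nonzero slope. The only closed set of maximum weight then consists of the top block and its neighbours, and we find it by tracing~\eqref{eq:join} downwards. We multiply the prices of its goods by $x$ and repeat the computation to obtain the answer.
\end{proof}

The first two bounds also hold in the cell-probe model, provided that all capacities remain multiples of a fixed $1/W$ and at most $W$, where $\log W=O(w)$. Indeed, every stored intercept is a signed sum of the capacities at one moment. Every pending factor is the ratio of one capacity at two moments, or can be reset to one if the cluster holds no positive capacity. So each stored number fits into $O(1)$ cells. The random inputs of Section~\ref{sec:forest} satisfy this condition, and hence balanced flows and maximum flows are separated in both models.

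\end{document}
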